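# Convex Semi-Infinite Optimization in Families: The Price of Lipschitz Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** The extended Nürnberger condition makes the solution of a convex semi-infinite program Lipschitz stable under convex function perturbations. We ask whether a small change of the data can enforce this condition at all members of a continuous family at once. We consider compact families of programs on $\mathbb R^n$, $n\ge2$, that have Slater points, nonempty bounded solution sets, and constraints that affect the optimal value. If the compact index set has no isolated points, the answer is yes, for any number of parameters. For $k$ parameters, a perturbation of size $\varepsilon$ gives every member a Lipschitz modulus $O(1/\varepsilon)$ and at most $n+k$ active constraints. Both bounds are optimal, and for $n\ge3$ the constant in the first must grow at least like $\sqrt k$. An application to linear problems is included.

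**Keywords** Convex programming · Semi-infinite optimization · Lipschitz stability · Nürnberger condition · Generic families

## 1 Introduction

Let $n\ge2$ and let $T$ be a nonempty compact metric space. Let $P$ consist of the pairs $p=(f,g)$, where $f:\mathbb R^n\to\mathbb R$ is convex, $g:\mathbb R^n\times T\to\mathbb R$ is continuous, and each $g_t:=g(\cdot,t)$ is convex. We give $P$ the topology of uniform convergence on compact sets. Each $p$ defines the problem

$$(\mathrm{CSI})_p:\qquad \min f(x)\quad\text{subject to}\quad x\in\mathbb R^n,\ \ g_t(x)\le0\ \ \forall t\in T .$$

Its solution set is $\mathcal S(p)$, its optimal value is $v(p)$, and $T_p(x)$ is the set of indices active at $x$.

Call $p$ *regular* if it has a Slater point and, for some $x\in\mathcal S(p)$, no set $T_0\subset T_p(x)$ with $|T_0|<n$ satisfies

$$-\partial f(x)\cap\operatorname{cone}\Big(\bigcup_{t\in T_0}\partial g_t(x)\Big)\neq\emptyset .$$

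This is the extended Nürnberger condition [1–3]. Huy and Yao [4, Proposition 3.1 and Theorem 3.1] proved that a regular problem has a unique solution and that $\mathcal S$ is pseudo-Lipschitz there. They also allow a fixed convex constraint set, which we take to be $\mathbb R^n$.

Let $L$ be the set of regular problems. It is contained in

$$W:=\{p\in P\mid p\text{ has a Slater point},\ \mathcal S(p)\text{ is nonempty and bounded},\ \inf\nolimits_{\mathbb R^n}f<v(p)\}.$$

Problems often come in families, and in a family the loss of stability looks unavoidable. For instance, when a linear objective rotates over a square, the minimizer jumps from vertex to vertex. We ask: *can a continuous family in $W$ be moved slightly so that all its members become regular, and how large must their Lipschitz moduli then be?*

For single problems, generic strong uniqueness and generic well-posedness are well studied [5, 6]. For families, Topalova and Zlateva [7] obtain well-posedness at generic parameter values after a perturbation. In smooth topologies, degeneracies at individual parameter values persist even with one parameter, as shown by Jongen, Jonker and Twilt [8] and, for semi-infinite problems, by Jongen and Stein [9]. Recently, Jiang et al. [10] showed that the usual regularity conditions for lower-level problems can be obtained at almost every parameter value, but in general not at every value by $C^2$-small perturbations.

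The perturbations of [4] lead to the opposite conclusion. If $T$ has no isolated points, every compact family in $W$ can be approximated by families that are regular at every parameter value. Theorem 3.1 proves this, with bounds on the modulus and on the number of active constraints for finite-dimensional families. Theorem 3.2 gives the lower bounds. We know of no published result of this kind, even for linear problems.

Section 2 collects the tools. Section 3 contains the main results, and Sect. 4 treats linear problems.

## 2 Preliminaries and Auxiliary Results

Let $\mathbb B$ be the closed Euclidean unit ball and $e_1,\dots,e_n$ the standard basis. For a continuous $\varphi:\mathbb R^n\to\mathbb R$, put $\|\varphi\|_m:=\max_{m\mathbb B}|\varphi|$. We use the metric of [4]:

$$\sigma(\varphi):=\sum_{m\ge1}2^{-m}\frac{\|\varphi\|_m}{1+\|\varphi\|_m},\qquad d(p,p'):=\max\Big\{\sigma(f-f'),\ \sup_t\sigma(g_t-g_t')\Big\}.$$

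For every $m\geq 1$,

$$2^{1-m}\frac{\|\varphi\|_m}{1+\|\varphi\|_m}\le\sigma(\varphi)\le\min\Big\{\|\varphi\|_m+2^{-m},\ \sum_j2^{-j}\|\varphi\|_j\Big\}.\tag{1}$$

The *Lipschitz modulus* $\operatorname{lip}\mathcal S(p,x)$ is the infimum of all $\ell$ such that $\operatorname{dist}(x'',\mathcal S(p'))\le\ell\,d(p',p'')$ for $p',p''$ near $p$ and $x''\in\mathcal S(p'')$ near $x$. It is finite exactly when $\mathcal S$ is pseudo-Lipschitz at $(p,x)$. We omit $x$ when $p\in L$.

A *family* is a continuous map from a compact metric space $Y$ to $P$. It is *regular* if its values lie in $L$. Distances between families are uniform in $y\in Y$, and $\dim Y$ is the covering dimension. A problem is *linear* if $f$ is linear and all $g_t$ are affine.

For an integer $M\ge1$, let $W_M$ consist of those $p\in W$ for which $\mathcal S(p)\subset M\mathbb B$ and some $\hat x\in M\mathbb B$ satisfies

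$$\max_tg_t(\hat x)\le-1/M,\qquad f(\hat x)\le v(p)+M.\tag{2}$$

**Definition 2.1** A *multiplier of length $r$* at a feasible point $x$ is a list $(t_i,u_i,\lambda_i)_{i=1}^r$ with $t_i\in T_p(x)$, $u_i\in\partial g_{t_i}(x)$, $\lambda_i\ge0$ and $-\sum_i\lambda_iu_i\in\partial f(x)$.

A point with a multiplier is optimal. Conversely, every solution of $p\in W$ has a multiplier of length $n$, by the Karush–Kuhn–Tucker and Carathéodory theorems. Its weights do not all vanish, because $0\notin\partial f(x)$. If $p\in W_M$, every multiplier satisfies

$$\frac1M\sum_i\lambda_i\le-\sum_i\lambda_i\langle u_i,\hat x-x\rangle\le f(\hat x)-f(x)\le M.\tag{3}$$

The first lemma is standard; compare [2, 4].

**Lemma 2.1**

(a) *$W$ is open, $\mathcal S$ is upper semicontinuous on $W$, and every compact subset of $W$ lies in some $W_M$.*

(b) *If $p^j\to p\in W$, then any solutions of $p^j$, together with multipliers of a fixed length, converge along a subsequence to a solution and a multiplier of $p$.*

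(c) *$L$ is open, and the unique solution depends continuously on $p\in L$.*

*Proof* (a) Let $p\in W$ and $G:=\max_tg_t$. Take an open ball containing $\mathcal S(p)$. On its boundary, $\max\{f-v(p),G\}\ge3\eta$ for some $\eta>0$. The ball contains a Slater point $\hat x$ with $f(\hat x)<v(p)+\eta$. For $p'$ near $p$, the convex set $\{G'\le0,\ f'\le f'(\hat x)\}$ contains $\hat x$ and misses the boundary. Hence $\mathcal S(p')$ is nonempty and lies in the ball.

As $p'\to p$, any limit of solutions is feasible for $p$ and no worse than any Slater point of $p$, so it is optimal. Thus $\mathcal S$ is upper semicontinuous and $v$ is continuous at $p$. It follows that a neighborhood of $p$ lies in one set $W_M$.

(b) The weights are bounded by (3). The subgradients are bounded, and their limits are subgradients [11, Theorem 24.5].

(c) Apply (b) to multipliers of length $n-1$, and then use (a). □

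The next lemma turns approximate optimality data into exact data. Fix $\delta>0$ and an integer $R\ge1$. Call $u$ a *$\delta$-slope* of a convex function $\varphi$ at $x$ if

$$\varphi(x)+\langle u,\xi-x\rangle<\varphi(\xi)+\delta\qquad\forall\xi\in R\mathbb B .$$

Subgradients are $\delta$-slopes. The condition is convex in $u$ and open in $(u,x,\varphi)$.

**Lemma 2.2** *Let $p(y)=(f_y,g_y)$ be a family, let $x:Y\to(R-1)\mathbb B$ be continuous, and put $h(y,t):=g_y(x(y),t)$. Let $A\subset Y\times T$ be nonempty and closed, and let $u:A\to\mathbb R^n$ and $u_0:Y\to\mathbb R^n$ be continuous. Assume that:*

(i) *$h<\delta$ on $Y\times T$, and $h>-\delta$ on $A$;*

(ii) *$u(y,t)$ and $u_0(y)$ are $\delta$-slopes at $x(y)$ of $g_y(\cdot,t)$ and $f_y$, respectively.*

*Then $u$ has a continuous extension to $Y\times T$, and there is a family $(\tilde f_y,\tilde g_y)$ within distance $3R\delta+2^{-R}$ of $p$, such that:*

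(a) *$x(y)$ is feasible, with active set $\{t\mid(y,t)\in A\}$;*

(b) *on a neighborhood of $x(y)$ independent of $t$, the functions $\tilde f_y$ and $\tilde g_y(\cdot,t)$ are affine, with gradients $u_0(y)$ and $u(y,t)$;*

(c) *$\tilde g_y\le g_y+2\delta$ on $R\mathbb B\times T$.*

*If $p$ is linear, the new family can be chosen linear.*

*Proof* Near $A$, a Tietze extension of $u$ consists of $\delta$-slopes. Every other point of $Y\times T$ has a neighborhood, disjoint from $A$, on which a fixed subgradient is a $\delta$-slope. A partition of unity therefore extends $u$ to a continuous field of $\delta$-slopes. Put

$$\tilde h:=\max\{h-\delta,\ \min\{0,h+\delta\}-\operatorname{dist}(\cdot,A)\}.$$

Then $\tilde h\le0$, its zero set is $A$, and $|\tilde h-h|\le\delta$. Define

$$\tilde g_y(\xi,t):=\max\{g_y(\xi,t)-2\delta,\ \tilde h(y,t)+\langle u(y,t),\xi-x(y)\rangle\},$$

$$\tilde f_y(\xi):=\max\{f_y(\xi)-\delta,\ f_y(x(y))+\langle u_0(y),\xi-x(y)\rangle\}.$$

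At $\xi=x(y)$, the second entry of each maximum exceeds the first by at least $\delta$. This gives (a) and (b). On $R\mathbb B$ the functions change by at most $2\delta$, which gives (c) and, by (1), the distance bound.

In the linear case, keep only the second entry of $\tilde g_y$ and take $\tilde f_y:=\langle u_0(y),\cdot\rangle$. Since $x(y)+\mathbb B\subset R\mathbb B$, a $\delta$-slope of an affine function is within $\delta$ of its gradient. By (1), the distance is at most $(R+2)\delta$. □

If $p\in L$, then in every multiplier of length $n$ the indices are distinct, the weights are positive, and the $u_i$ form a basis. Otherwise Carathéodory's theorem would contradict regularity. Define

$$\kappa(p):=\min\Big\{\max_i|\langle u_i,z\rangle|\ \Big|\ (t_i,u_i,\lambda_i)_{i=1}^n\text{ is a multiplier},\ \|z\|=1\Big\}.$$

By Lemma 2.1(b), $\kappa$ is positive and lower semicontinuous on $L$. For canonical perturbations, estimates of the modulus through optimal bases go back to [12, 13]. We need the following version.

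**Lemma 2.3** *If $p\in L$ and its solution has norm less than the integer $m$, then*

$$1/\kappa(p)\le\operatorname{lip}\mathcal S(p)\le2^m/\kappa(p).$$

*If $p\in W\setminus L$, then $\operatorname{lip}\mathcal S(p,x)=\infty$ for every $x\in\mathcal S(p)$.*

*Proof* Let $0<\kappa'<\kappa(p)$. Take a convex neighborhood of $p$ in $L$ on which $\kappa>\kappa'$ and the solutions lie in $m\mathbb B$. For $p',p''$ in it, put $\eta:=\max_t\|g'_t-g''_t\|_m$. Let $x_s$ solve $(f^s,g^s):=(1-s)p'+sp''$ for $s\in[0,1]$.

Suppose $s_j\to s$. Along a subsequence, multipliers $(t_i^j,u_i^j,\lambda_i^j)_{i=1}^n$ at $x_{s_j}$ converge to a multiplier $(t_i,u_i,\lambda_i)_{i=1}^n$ at $x_s$. With $\Delta_j:=x_{s_j}-x_s$,

$$\langle u_i,\Delta_j\rangle\le g^s(x_{s_j},t_i)\le|s_j-s|\eta,\qquad-\langle u_i^j,\Delta_j\rangle\le g^{s_j}(x_s,t_i^j)\le|s_j-s|\eta .$$

Hence $(\kappa'-o(1))\|\Delta_j\|\le|s_j-s|\eta$. So $s\mapsto x_s$ has pointwise Lipschitz constant at most $\eta/\kappa'$ everywhere, and $\|x_1-x_0\|\le\eta/\kappa'$. For $\eta\le1$, (1) gives $\eta\le2^md(p',p'')$. This proves the upper bound.

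For the lower bounds, let $p\in W$ and $x\in\mathcal S(p)$. Take a multiplier with distinct indices, a unit vector $z$, and $\kappa'>\max_i|\langle u_i,z\rangle|$. Apply Lemma 2.2 with $Y$ a point, $A=\{t_i\}$, $u(t_i)=u_i$ and $u_0=-\sum\lambda_iu_i$. This gives $(\tilde f,\tilde g)$ as close to $p$ as we wish. Let $\beta(t)$ be $\langle u(t),z\rangle$ truncated to $[-\kappa',\kappa']$, and for $\omega>0$ put

$$p_r:=\big(\tilde f+\omega\|\cdot-x-rz\|^2,\ \tilde g-r\beta\big).$$

For small $r\ge0$, the constraint values at $x+rz$ are $\tilde h(t)+r(\langle u(t),z\rangle-\beta(t))$. They equal $\tilde h(t)$ on a fixed neighborhood of $A$ and are negative outside it. Thus the given multiplier shows that $x+rz$ solves $p_r$, uniquely by strict convexity. For small $\omega$, (1) gives $d(p_r,p_0)\le r\kappa'$. Hence $\operatorname{lip}\mathcal S(p,x)\ge1/\kappa'$.

If $p\in L$, we can let $\kappa'\downarrow\kappa(p)$. Otherwise there is a multiplier with fewer than $n$ distinct indices. Taking $z$ orthogonal to its vectors, we can let $\kappa'\downarrow0$. □

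The last lemma of this section selects the active sets. We use standard facts about the dimension of semialgebraic sets [14].

**Lemma 2.4** *Let $K$ be a compact polyhedron of dimension at most $k$, let $J$ be finite, and let $\lambda:K\to\mathbb R^J_+$ be the restriction of a linear map. Suppose that $J(s):=\{\alpha\mid\lambda_\alpha(s)>0\}$ always has at least $n+k$ elements. Consider the tuples $a\in(\mathbb R^n)^J$ such that*

$$0\notin\operatorname{co}\{a_\alpha\mid\alpha\in J(s)\}\qquad\forall s\in K.\tag{4}$$

*For almost every such $a$, there are closed sets $G_\alpha\subset\{s\mid\lambda_\alpha(s)>0\}$ such that, for each $s\in K$:*

(a) *$I(s):=\{\alpha\mid s\in G_\alpha\}$ has at most $n+k$ elements;*

(b) *$c(s):=\sum_\alpha\lambda_\alpha(s)a_\alpha$ lies in the cone generated by the $a_\alpha$ with $\alpha\in I(s)$, but in no cone generated by fewer than $n$ of them.*

*Proof* Call a nonnegative vector *short* if it has fewer than $n$ nonzero entries.

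*Step 1: a dimension count.* Let $a$ be an $n\times N$ matrix and let $\lambda\in\mathbb R^N$ be strictly positive. Call $(a,\lambda)$ *decomposable* if $a\lambda\ne0$ and $\lambda$ is a convex combination of short vectors $\mu$ with $a\mu=a\lambda$. These pairs form a semialgebraic set $X$.

By Carathéodory's theorem for cones, we can then write $\lambda=\sum_{l=1}^j\theta_l\mu^l$ with $\theta_l>0$ and with such vectors $\mu^l$ linearly independent. Applying $a$ gives $\sum\theta_l=1$. The $\mu^l$ depend on at most $j(n-1)$ parameters, and the $\theta_l$ on $j-1$. The equations $a(\mu^l-\mu^1)=0$ leave $nN-n(j-1)$ parameters for $a$. Adding these numbers gives

$$\dim X\le nN+n-1.$$

Rescaling the columns of $a$ identifies the fibers of $X$ over any two values of $\lambda$. So every fiber has codimension at least $N-n+1$.

Apply this to the columns indexed by $J(s)$, where $N\ge n+k$. For each $s$, the tuples that give a decomposable pair have codimension at least $k+1$. Their union over $s\in K$ is semialgebraic of positive codimension, hence null. Fix $a$ outside it and satisfying (4).

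*Step 2: separation.* Put $w_\alpha(s):=\lambda_\alpha(s)a_\alpha$. Let $\Sigma(s)$ be the set of short $\mu\in\mathbb R^J_+$ with $\sum\mu_\alpha w_\alpha(s)=c(s)$, and let $\mathbf 1:=(1,\dots,1)$. Define the convex set

$$B(s):=\{b\in\mathbb R^J\mid b>0,\ \langle b,\mathbf 1\rangle<\langle b,\mu\rangle\ \ \forall\mu\in\Sigma(s)\}.$$

Its graph is open. Indeed, if $(s^j,b^j)\to(s,b)$ with $b>0$, then vectors $\mu^j\in\Sigma(s^j)$ with $\langle b^j,\mu^j\rangle\le\langle b^j,\mathbf 1\rangle$ are bounded, and any limit point shows that $b\notin B(s)$.

We claim that $B(s)\neq\emptyset$. This is clear if $\Sigma(s)=\emptyset$. Otherwise $\Sigma(s)$ is a finite union of polyhedra in $\mathbb R^J_+$, so $\Sigma(s)\subset\operatorname{co}V+\mathbb R^J_+$ for a finite set $V\subset\Sigma(s)$. Suppose $\mathbf 1=\mu+\nu$ with $\mu\in\operatorname{co}V$ and $\nu\ge0$. Then $\sum\nu_\alpha w_\alpha(s)=0$, so $\nu$ vanishes on $J(s)$ by (4). Multiplying coordinates by $\lambda_\alpha(s)$ produces a decomposition excluded in Step 1. Thus some $b\ge0$ strictly separates $\mathbf 1$ from $\operatorname{co}V+\mathbb R^J_+$. Increasing its entries slightly proves the claim.

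A partition of unity gives a continuous selection $b(s)\in B(s)$. By openness and the Weierstrass theorem, we may take it to be polynomial.

*Step 3: a linear program.* Consider

$$\max\ \langle c(s),z\rangle\quad\text{subject to}\quad\langle w_\alpha(s),z\rangle\le b_\alpha(s),\ \ \alpha\in J.\tag{5}$$

The slacks of any $n+k+1$ constraints, as $(s,z)$ varies, fill a semialgebraic set of dimension at most $n+k$. After adding a small generic constant vector to $b$, at most $n+k$ constraints are therefore active at any $(s,z)$.

The origin is a Slater point of (5), and the optimal value is at most $\langle b(s),\mathbf 1\rangle$. A dual optimal vector $\mu$ satisfies $\langle b(s),\mu\rangle\le\langle b(s),\mathbf 1\rangle$, so it is not short. Hence (5) is regular, and its solution $z(s)$ is continuous by Lemma 2.1. Let $G_\alpha$ be the set of $s$ for which constraint $\alpha$ is active at $z(s)$. Since $b_\alpha>0$, we have $\lambda_\alpha>0$ on $G_\alpha$. Properties (a) and (b) follow. □

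## 3 Lipschitz Stability in Families

**Theorem 3.1** *Suppose that $T$ has no isolated points. Let $p:Y\to W$ be a family, choose $M$ with $p(Y)\subset W_M$, and let $0<\varepsilon\le1$. Then there is a regular family $q$ with*

$$d(p(y),q(y))\le\varepsilon\qquad\forall y\in Y.$$

*If $\dim Y\le k<\infty$, then $q$ can be chosen so that, for every $y\in Y$:*

(a) *at most $n+k$ constraints are active at the solution of $q(y)$;*

(b) *$\operatorname{lip}\mathcal S(q(y))\le C/\varepsilon$, where $C=C(n,k,M)$ depends only on $n$, $k$ and $M$.*

*In both statements, $q$ can be chosen linear if $p$ is linear.*

*Proof* Put $r:=\varepsilon/(8M^2)$. Choose an integer $R\ge M+1$, and then $0<\delta<1/(4M)$, such that $3R\delta+2^{-R}\le\varepsilon/2$.

*Step 1: approximate solutions.* The map $\mathcal S\circ p$ is upper semicontinuous with nonempty convex values. Cellina's theorem [15, Sect. 1.12] gives continuous maps $x:Y\to M\mathbb B$ whose graphs lie in arbitrarily small neighborhoods of its graph. The data are uniformly continuous, and their subgradients are uniformly bounded, on compact sets. We can therefore choose $x$ so that $h(y,t):=g_y(x(y),t)<\delta$ everywhere and every $y$ has a *certificate*. By this we mean a list $(t_l,a_l,\lambda_l)$ of between $1$ and $n$ triples such that:

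- $\lambda_l>0$, $\sum\lambda_l\le M^2$ and $h(y,t_l)>-\delta$;
- $a_l$ is a $\delta$-slope of $g_y(\cdot,t_l)$ at $x(y)$;
- $-\sum\lambda_la_l$ is a $\delta$-slope of $f_y$ at $x(y)$.

To obtain one, take a multiplier at a nearby point of the graph, discard zero weights, and use (3). A certificate remains valid on a neighborhood of $y$.

*Step 2: a cover.* Choose a finite open cover $(U_i)$ of $Y$ such that a single certificate is valid on each $\operatorname{cl}U_i$.

If $\dim Y\le k$, we also require that each point lie in at most $k+1$ of the sets and that each set meet at most $3^{2k+1}$ of them. To arrange this, embed $Y$ in $\mathbb R^{2k+1}$. Cover it by open cubes of side $2\rho$ centered at the points of $\rho\mathbb Z^{2k+1}$, with $\rho$ small, and shrink this cover to multiplicity at most $k+1$. The embedding and the shrinking exist because $\dim Y\le k$ [16]. If no bound on $\dim Y$ is given, simply let $k+1$ be the multiplicity of the cover.

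By splitting weights, give the certificate of each $U_i$ exactly $n+k$ triples $(t_\alpha,a_\alpha,\lambda^0_\alpha)$, indexed by $\alpha=(i,l)$. Since $T$ has no isolated points, we can move the $t_\alpha$ slightly so that they are all distinct and the certificates remain valid.

Let $K$ be the nerve of the cover, with barycentric coordinates $s_i$. Let $\phi:Y\to K$ be given by a subordinate partition of unity, and put $\lambda_\alpha(s):=s_i\lambda_\alpha^0$.

*Step 3: the gradients.* Let $\zeta_\alpha$ be independent random vectors, uniformly distributed in $r\mathbb B$, and put $a'_\alpha:=a_\alpha+\zeta_\alpha$. If $y\in U_i$, $\alpha=(i,l)$, and $\hat x$ satisfies (2) for $p(y)$, then

$$\langle a'_\alpha,\hat x-x(y)\rangle<-1/M+2\delta+2Mr<0.\tag{6}$$

Thus $a'$ satisfies (4), and the conclusion of Lemma 2.4 holds almost surely.

For (b) we need a further property. Call a set $D$ of $n$ indices $\alpha$ *local* if the corresponding sets $U_i$ have a common point. Let $E_D$ be the event that some $a'_\alpha$, $\alpha\in D$, is within distance $\tau r$ of the span of the other $n-1$ vectors. Conditioning on those vectors, as in smoothed analysis [17], confines $\zeta_\alpha$ to a slab of width $2\tau r$. Hence $\Pr(E_D)\le c_n\tau$, with $c_n$ depending only on $n$.

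The event $E_D$ is independent of the collection of events whose index sets are disjoint from $D$. When $\dim Y\le k$, the number of local sets meeting $D$, including $D$, is at most

$$N_0:=n\big(3^{2k+1}(n+k)\big)^{n-1}.$$

Take $\tau:=1/(3c_nN_0)$. Then $\mathrm e\,N_0\Pr(E_D)\le1$, so by the Lovász local lemma [18, Corollary 5.1.2] no $E_D$ occurs with positive probability. In that case the basis dual to each local set consists of vectors of norm at most $1/(\tau r)$, and so

$$\max_{\alpha\in D}|\langle a'_\alpha,z\rangle|\ge\frac{\tau r}{n}\|z\|\qquad\text{for all local }D\text{ and all }z.\tag{7}$$

Fix $\zeta$ for which Lemma 2.4 applies to $a'$ and, when $\dim Y\le k$, (7) holds. Let $G_\alpha$ be the resulting sets.

*Step 4: the new family.* Apply Lemma 2.2 with

$$A:=\bigcup_\alpha\phi^{-1}(G_\alpha)\times\{t_\alpha\},\qquad u(y,t_\alpha):=a_\alpha,\qquad u_0(y):=-\sum_\alpha\lambda_\alpha(\phi(y))a_\alpha .$$

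Its hypotheses hold because $\phi^{-1}(G_\alpha)\subset U_i$, the $t_\alpha$ are distinct, and $u_0(y)$ is a convex combination of $\delta$-slopes. Choose a continuous $\zeta:T\to r\mathbb B$ with $\zeta(t_\alpha)=\zeta_\alpha$. Let $q(y)$ have objective and constraints

$$\tilde f_y(\xi)-\sum_\alpha\lambda_\alpha(\phi(y))\langle\zeta_\alpha,\xi\rangle,\qquad\tilde g_y(\xi,t)+\langle\zeta(t),\xi-x(y)\rangle .$$

This construction preserves linearity. By (1),

$$d(p(y),q(y))\le\varepsilon/2+\max\{2M^2,M+2\}\,r\le\varepsilon.$$

By Lemma 2.2(c) and the last inequality in (6), $\hat x$ remains a Slater point.

The indices active at $x(y)$ are the $t_\alpha$ with $\alpha\in I(\phi(y))$. Near $x(y)$ these constraints are affine with gradients $a'_\alpha$, and the objective is affine with gradient $-\sum\lambda_\alpha(\phi(y))a'_\alpha$. Lemma 2.4 now says that $q(y)$ is regular, with solution $x(y)$, and that (a) holds.

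Any $n$ active indices form a local set, so $\kappa(q(y))\ge\tau r/n$ by (7). Lemma 2.3 gives (b) with $C=2^{M+4}M^2n/\tau$. □

**Corollary 3.1** *Suppose that $T$ has no isolated points.*

(a) *For each compact metric space $Y$, the regular families are open and dense among the families $Y\to W$.*

(b) *A family in $W$ that is regular on a closed set $Y_0\subset Y$ can be approximated by regular families that agree with it on $Y_0$. Linearity can be preserved.*

(c) *There is a continuous map $H:W\times[0,1]\to W$ with $H(p,0)=p$ and $H(p,s)\in L$ for all $s>0$.*

*Proof* Part (a) follows from Theorem 3.1 and the openness of $L$.

For (b), take a compact neighborhood $Y_1$ of $Y_0$ with $p(Y_1)\subset L$. Apply the theorem with $\varepsilon<\operatorname{dist}(p(Y_1),P\setminus L)$. Let $\theta:Y\to[0,1]$ be continuous, equal to $0$ on $Y_0$ and to $1$ outside $Y_1$. Then $(1-\theta)p+\theta q$ is within $\varepsilon$ of $p$ and is regular.

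By (b) and straight-line homotopies, $U\cap L\hookrightarrow U$ is a weak homotopy equivalence for every open $U\subset W$. Moreover, $W$ is an absolute neighborhood retract, being open in a convex subset of a Fréchet space. Toruńczyk's theorem [19, Sect. 2] states that these two properties imply the existence of $H$. □

We turn to lower bounds. The next lemma, a covering argument of Knaster–Kuratowski–Mazurkiewicz type, shows that $k$ parameters can force $n+k$ nearly prescribed constraints to be active together.

**Lemma 3.1** *Let $T$ be infinite. Fix $c$ with $1\le\|c\|^2\le n$, and a basis $a_1,\dots,a_n$ whose cone contains $c$ in its interior, such that*

$$\langle a_i,c\rangle=1,\qquad\|a_i\|\le2.\tag{8}$$

*There are $\varepsilon_0,C_0>0$ with the following property. Let $k\ge0$, let $a_{n+1},\dots,a_{n+k}$ satisfy* (8), *and let $0<\varepsilon\le\varepsilon_0$. Then there is a family $p:Y\to W_{2n}$ with $\dim Y=k$ such that every regular family within $\varepsilon$ of $p$ has a member $(\tilde f,\tilde g)$ whose solution $x$ has distinct active indices $t_1,\dots,t_{n+k}$ satisfying*

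$$\partial\tilde g_{t_i}(x)\subset a_i+C_0\varepsilon\mathbb B,\qquad-\partial\tilde f(x)\subset c+C_0\varepsilon\mathbb B.\tag{9}$$

*Proof* All constants below depend only on $c,a_1,\dots,a_n$. Let

$$Y:=\Big\{y\in\mathbb R_+^{n+k}\ \Big|\ \sum y_ia_i=c\Big\}.$$

On $Y$ we have $\sum y_i=\|c\|^2$, and $Y$ contains a strictly positive point $y^*$. So $Y$ is a $k$-dimensional polytope. Writing its points as convex combinations of vertices, we find $\theta>0$ such that, for every $y\in Y$, the set $\{i\mid y_i\ge\theta\}$ contains the support of a vertex.

Choose disjoint closed balls $T_i\subset T$ with centers $\tau_i$, and continuous $\chi_i:T\to[0,1]$ vanishing outside $T_i$ with $\chi_i(\tau_i)=1$. Choose a continuous $a:T\to\operatorname{co}\{a_i\}$ equal to $a_i$ on $T_i$. With $\omega:=20n+20$ and $\varepsilon\le1/(2\omega)$, put

$$f(x):=-\langle c,x\rangle+\omega\varepsilon\|x\|,\qquad g_y(x,t):=\langle a(t),x\rangle-1+\sum_i\chi_i(t)\min\{1,y_i/\theta\}.$$

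By the choice of $\theta$, for every $\eta\ge0$,

$$\max_tg_y(x,t)\le\eta\quad\Longrightarrow\quad\langle c,x\rangle\le n\eta.\tag{10}$$

Thus $0$ is the unique solution, and $p(y):=(f,g_y)$ belongs to $W_{2n}$, with $\hat x=-c$.

Let $q$ be a regular family within $\varepsilon$ of $p$. By (1), their data differ by at most $2\varepsilon$ on $\mathbb B$. The point $-2\varepsilon c$ is feasible for $q(y)$ and has objective value at most $(3n+2)\varepsilon$. By (10), feasible points of norm $1/4$ have value at least $(\omega/4-2n-2)\varepsilon=(3n+3)\varepsilon$. By convexity, the solution of $q(y)$ has norm less than $1/4$.

It follows that every active index lies in some $T_i$ with $y_i>0$. Moreover, if a convex function is within $\eta$ of an affine function on $\mathbb B$, its subgradients on $\frac12\mathbb B$ are within $4\eta$ of the affine gradient. This gives (9) for active indices $t_i\in T_i$, with $C_0:=4(\omega+2)$.

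Let $F_i$ be the closed set of those $y$ for which $T_i$ contains an active index of $q(y)$. It remains to prove that $\bigcap F_i\ne\emptyset$. Suppose not. Then there are open sets $O_i$ in $Y$, with $F_i\subset O_i\subset\{y_i>0\}$ and $\bigcap O_i=\emptyset$.

For each $y$, collect the weights of a multiplier of $q(y)$ according to the sets $T_i$. This gives $\mu\ge0$ supported on $\{i\mid y\in F_i\}$. For small $\varepsilon_0$, taking the inner product with $c$ in the optimality condition bounds $\sum\mu_i$, by (8) and (9). Hence $\sum\mu_ia_i=c+O(\varepsilon)$. A partition of unity gives a continuous $\mu(y)\ge0$ with the same estimate and with $\mu_i=0$ outside $O_i$.

For small $\varepsilon_0$ we can write

$$\sum_i\mu_i(y)a_i-\frac c2=\sum_i\nu_i(y)a_i,$$

where $\nu\ge0$ is continuous and supported on $\{1,\dots,n\}$. Then $\psi:=2(\mu-\nu)$ maps $Y$ to its affine hull, and $\psi_i\le0$ outside $O_i$. In particular, $\psi(y)\neq y^*$ for all $y$.

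Send $y$ to the point where the ray $y^*+s(y^*-\psi(y))$, $s>0$, leaves $Y$. By Brouwer's theorem this map has a fixed point $y$, and $y_i=0$ for some $i$. Then $\psi_i(y)\le0$, so the $i$th coordinate is positive along the whole ray. This is a contradiction. □

**Theorem 3.2** *Suppose that $T$ has no isolated points.*

(a) *There is $p\in W$ such that, for all small $\varepsilon>0$, every $q\in L$ with $d(p,q)\le\varepsilon$ satisfies $\operatorname{lip}\mathcal S(q)\ge1/(8\varepsilon)$.*

(b) *For every $k$ there is a $k$-dimensional family in $W$ such that every sufficiently close regular family has a member with at least $n+k$ active constraints.*

(c) *If $n\ge3$, there is $\gamma_n>0$ such that, for all large $k$, any constant valid in Theorem* 3.1(b) *satisfies $C(n,k,2n)\ge\gamma_n\sqrt k$.*

*Proof* (a) Take $f(x)=\|x-e_n\|^2$ and $g_t(x)=x_n$ for all $t$. For small $\varepsilon$, the solution of $q$ lies in $\frac12\mathbb B$, where all constraint subgradients are within $8\varepsilon$ of $e_n$. Testing with $z=e_1$ gives $\kappa(q)\le8\varepsilon$. Apply Lemma 2.3.

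(b) Apply Lemma 3.1 with $c=e_1+\dots+e_n$, $a_i=e_i$ for $i\le n$, and $a_i=e_1$ for $i>n$.

(c) Identify $\mathbb R^2$ with the span of $e_1,e_2$, and put $c:=e_3+\dots+e_n$. As the basis, take $e_4,\dots,e_n$ and the three vectors $v+e_3$, where $v$ runs through the vertices of an equilateral triangle inscribed in the unit circle of $\mathbb R^2$.

Let $m$ be the largest integer with $1+m+m^2\le k$, and assume $m\ge17$. The other $k$ vectors also have the form $v+e_3$. Here $v$ runs, with repetitions if necessary, through:

- the point $m^{-2}e_1$;
- $m$ equally spaced points on the circle of radius $1/m$;
- $m^2$ equally spaced points on the unit circle.

Apply Lemma 3.1 with $\varepsilon:=\gamma/m^2$, where $\gamma>0$ is small and depends only on $n$. Given a regular family within $\varepsilon$, let $q_*$ be the member supplied by the lemma. At its solution choose $c'\in-\partial\tilde f(x)$ and a subgradient of each of the $n+k$ constraints. Write $u_v$ for the one near $v+e_3$ and $u_l$ for the one near $e_l$, $l\ge4$.

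Let $\pi$ be the projection onto $\mathbb R^2$ along the span of $c',u_4,\dots,u_n$. By (9), it differs from the orthogonal projection by $O(\varepsilon)$. For small $\gamma$, therefore, $\|\pi u_v-v\|\le1/(2m^2)$. In particular, every point of the two circles is within $4/m^2$ of one of the corresponding vectors $\pi u_v$.

We select three of the projected vectors. Let $w$ correspond to $m^{-2}e_1$, so that $0<\|w\|\le2/m^2$, and measure polar angles from $w$. Approximating the point at angle $10/m$ on the smaller circle gives $w'$ with

$$\|w'\|\le2/m,\qquad 3/m\le\arg w'\le17/m.$$

Approximating the unit vector opposite to the angle $\arg w'-10/m^2$ gives $w''$ with

$$3/m^2\le\arg w'-\arg(-w'')\le17/m^2.$$

Thus $-w''$ lies in the cone of $w$ and $w'$, and $0\in\operatorname{co}\{w,w',w''\}$. For a unit vector $\xi\in\mathbb R^2$ orthogonal to $w''$,

$$|\langle w,\xi\rangle|\le34/m^3,\qquad|\langle w',\xi\rangle|\le34/m^3.\tag{11}$$

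A convex combination of the three corresponding vectors $u_v$ lies in $\ker\pi$, so it equals $\beta c'-\sum_{l\ge4}\beta_lu_l$. Comparing the last $n-2$ coordinates shows that $\beta$ and all $\beta_l$ equal $1+O(\varepsilon)$. Hence these three vectors and $u_4,\dots,u_n$ form a multiplier of length $n$.

The vector $z:=\pi^{\mathsf T}\xi$ has norm at least $1$ and is orthogonal to $u_4,\dots,u_n$. By (11), $\kappa(q_*)\le34/m^3$. Lemma 2.3 gives

$$\operatorname{lip}\mathcal S(q_*)\ge\frac{m^3}{34}=\frac{\gamma m}{34\,\varepsilon}.$$

Since $m\ge\sqrt k/2$, the assertion follows. □

By the last statement of Lemma 2.3, these lower bounds cannot be avoided by using Lipschitz stable problems in $W$ that are not regular. The next example concerns the hypotheses of Theorem 3.1.

**Example 3.1** Let $\tau$ be an isolated point of $T$. Take $f(x)=\|x-e_n\|^2$, $g_\tau(x)=x_n$, and $g_t=-1$ for $t\ne\tau$. This problem lies in $W$. Nearby problems have at most one active constraint at a solution, so none is regular. Hence the approximation property holds if and only if $T$ has no isolated points.

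The condition $\inf f<v(p)$ cannot be dropped either. Near the problem with $f(x)=\|x\|^2$ and $g=-1$, no constraint is active at a solution.

## 4 Application to Linear Semi-Infinite Optimization Problems

Consider the problems

$$(\mathrm{LSI})_{(c,a,b)}:\qquad\min\ \langle c,x\rangle\quad\text{subject to}\quad\langle a(t),x\rangle\le b(t)\ \ \forall t\in T,$$

with $a$ and $b$ continuous. They form a separable Banach space under the norm

$$\|(c,a,b)\|:=\max\Big\{\|c\|,\ \max_t\big(\|a(t)\|+|b(t)|\big)\Big\}.$$

By (1), $d(p,p')\le2\|p-p'\|$, and $\|p-p'\|\le2d(p,p')$ whenever $d(p,p')\le1/2$. So Theorem 3.1 also holds in this norm, with another constant.

Let $W_{\rm lin}$ and $L_{\rm lin}$ be the sets of linear problems in $W$ and $L$. The first consists of the problems with $c\ne0$, a Slater point, and a nonempty bounded solution set. By [2, Theorem 16] and [4, Theorem 4.1], the second consists of those at which the solution map of the linear model is pseudo-Lipschitz.

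**Theorem 4.1** *Suppose that $T$ has no isolated points. For every $\varepsilon>0$ there is a homeomorphism $\Phi$ of $W_{\rm lin}$ onto $L_{\rm lin}$ with $\|\Phi(p)-p\|<\varepsilon$ for all $p\in W_{\rm lin}$.*

*Proof* The set $W_{\rm lin}$ is open in an infinite-dimensional separable Banach space, and $Z:=W_{\rm lin}\setminus L_{\rm lin}$ is closed in it. Let $U\subset W_{\rm lin}$ be nonempty, open and homotopically trivial, meaning that every map of a sphere into $U$ extends over the ball. By Corollary 3.1(b), $U\setminus Z$ is also nonempty and homotopically trivial.

This is Property Z. By the theorem of Anderson, Henderson and West [20], a closed set with this property in a separable infinite-dimensional Fréchet manifold is strongly negligible. That is, for every open cover there is a homeomorphism onto the complement of the set that moves each point within a member of the cover. Use a cover by sets of diameter less than $\varepsilon$. □

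**Example 4.1** Let $n=2$, and let $T$ consist of four disjoint compact intervals. Let $a$ equal $e_1,-e_1,e_2,-e_2$ on them, let $b=1$, and let $c$ run through the unit circle. This is the square from the introduction.

After a small continuous perturbation of $c$ and $b$ alone, the feasible sets are rectangles and the objective still winds around the origin. Some member therefore has a whole edge of solutions. If $a$ may also change, Theorem 3.1 removes every jump, with at most three active constraints at a time. Thus canonical perturbations would not suffice in Theorem 3.1.

**Example 4.2** Let $T=Y=S^{n-1}$, $c(y)=-y$, $a(t)=t$ and $b=1$, so that all unit linear functionals are optimized over the ball. *This family is a uniform limit of regular linear families with exactly $n$ active constraints at every $y$ if and only if $n\in\{2,4,8\}$.*

By [21], these are the values of $n\ge2$ for which $S^{n-1}$ is parallelizable. Suppose that a close approximation $(\tilde c,\tilde a,\tilde b)$ of the stated kind exists, with $n\ge3$. By Lemma 2.1(b), its active sets vary continuously, so they form an $n$-sheeted covering of $S^{n-1}$. The sphere is simply connected, so the sheets are graphs of continuous maps $t_1,\dots,t_n$. By regularity, $\tilde c(y)$ and the gradients at $t_1(y),\dots,t_{n-1}(y)$ form a basis. Hence the bundle $\tilde c(y)^\perp$ is trivial. It is isomorphic to the tangent bundle, because $\tilde c(y)$ is close to $-y$.

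Conversely, an orthonormal tangent frame gives continuous unit vectors $\xi_1(y),\dots,\xi_n(y)$ forming a regular simplex centered at $0$ in $y^\perp$. For small $r>0$, put $t_j(y):=y\cos r+\xi_j(y)\sin r$ and $x(y):=y/\cos r$. Replace $b$ by

$$b_y(t):=\max\{1,\langle t,x(y)\rangle\}+r\min_j\|t-t_j(y)\|.$$

Exactly the $t_j(y)$ are active at $x(y)$. They form a basis whose cone contains $y$ in its interior, so the family is regular. Finally, $b_y\to1$ uniformly as $r\to0$.

## 5 Concluding Remarks

For index sets without isolated points, the hypothesis of Huy and Yao holds at every member of a generic compact family in $W$. With $k$ parameters, it can be enforced within distance $\varepsilon$ with modulus $O(1/\varepsilon)$ and at most $n+k$ active constraints, and neither bound can be improved in general.

Three questions remain. Our constant $C(n,k,M)$ grows exponentially in $k$, whereas the lower bound for $n\ge3$ is of order $\sqrt k$. We bound the Lipschitz modulus, but not the size of the neighborhood on which the Lipschitz estimate holds. Finally, we have not treated the additional fixed constraint set allowed in [4].
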